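# Convergence of the Iterates of a Nonmonotone Area Filter Method for Regular Equality Constrained Problems with the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the nonmonotone filter trust region method of Su, Liu, and Lu, which judges trial points by the dominated area of the filter. Infeasibility is measured by $h=\|c\|^\nu$, and the area margin is proportional to $h^p$, with $1\le p\le2$. We assume twice continuously differentiable data, bounded trial points and Hessian approximations, and a Jacobian of full rank. If $p\nu\le1$ and $(p,\nu)\ne(2,1/2)$, every accumulation point is a KKT point. If the Kurdyka–Łojasiewicz property also holds at one of them, the whole sequence has finite length and converges. This covers all problems definable in an o-minimal structure, and rates are given for analytic data. For every other pair of exponents, convergence can fail on a polynomial problem. With the traditional filter in place of the area filter, it can fail on a smooth definable problem.

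## 1. Introduction

This paper concerns the iterates of a filter method for the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\tag{P}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are twice continuously differentiable. Write $g=\nabla f$ and $A=\nabla c\in R^{n\times m}$, and let the columns of $W(x)$ be an orthonormal basis of the null space of $A(x)^T$. Norms are Euclidean, and a subscript $k$ means evaluation at $x_k$. Put

$$\widehat g=W^Tg,\qquad\theta=\|c\|,\qquad s=(\theta+\|\widehat g\|^2)^{1/2},$$

so that the KKT points are the zeros of $s$.

Filter methods were introduced by Fletcher and Leyffer [1] in order to dispense with penalty parameters. Under regularity assumptions, the basic theory [2, 3] provides one stationary accumulation point. Gonzaga et al. [4] gave a variant in which all accumulation points are stationary. Gould and Toint [5] made the filter nonmonotone by using its dominated area as the acceptance criterion. Su, Liu, and Lu [6] relaxed that criterion with a weighted mean of past contributions. Their main results, Theorems 15 and 16, state that $\liminf_k(\theta_k^2+\|\widehat g_k\|)=0$ and that a subsequence tends to a KKT point.

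None of these global results shows that the iterates converge. For descent methods, convergence follows from the Kurdyka–Łojasiewicz (KL) inequality [7–9]. The closest result for SQP is due to Bolte and Pauwels [10], who treated feasible and exact penalty methods on definable problems. There are also results for augmented Lagrangian methods [11], nonmonotone descent methods [12], and a safeguarded infeasible method on manifolds [13]. These methods come with a merit function or reference value that decreases. A nonmonotone filter method may increase both $f$ and $\theta$ and may erase part of its filter. We know of no published KL convergence theorem for such a method.

We study a modification of the method of [6] with violation $h=\theta^\nu$ and area margin $\gamma_{\mathcal F}h^p$, where $\nu>0$ and $1\le p\le2$ throughout. The modifications are listed in Section 4, and no claim is made for the algorithm as printed in [6]. The decisive condition is

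$$p\nu\le1,\qquad(p,\nu)\ne(2,\tfrac12).\tag{1}$$

Under smoothness, boundedness, and full rank assumptions corresponding to those of [6], we prove the following.

1. If $p\nu\le1$, then $\sum_ks_k^2<\infty$. Thus the lower limit in [6] becomes a limit (Theorem 5).
2. If (1) holds and the KL property holds at one accumulation point, then $\sum_ks_k<\infty$ and $\{x_k\}$ converges to a KKT point (Theorem 8). This is the main result. It needs no second order condition, isolated solution, or Łojasiewicz exponent.
3. If (1) fails, the iterates may diverge on a polynomial problem (Theorem 10). This applies to the exponents $(2,1)$ of [5] and $(2,2)$ of [6].
4. If the area test is replaced by the traditional filter test with $\nu\ge1$, the iterates may diverge on a $C^\infty$ definable problem (Theorem 11). The area filter therefore has a guarantee that the traditional filter lacks.

The key step is Lemma 6, which bounds all the area that can still be gained by quantities belonging to the current iteration.

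Sections 2 and 3 describe the step and the filter, and Section 4 states the algorithm. Section 5 contains the convergence analysis. The counterexamples are in the last section.

## 2. The Composite Step and the Cauchy Decrease Condition

Let $q_k(d)=g_k^Td+\frac12d^TH_kd$, where $H_k$ is symmetric and possibly indefinite. For a radius parameter $\Delta>0$, the trial step is $d=d^n+d^t$. The quasi-normal step $d^n$ solves

$$\min\ \tfrac12\|c_k+A_k^Td^n\|^2+\tfrac\xi2\|d^n\|^2\quad\text{s.t.}\quad\|d^n\|\le\Delta\theta_k,\tag{2}$$

where $\xi>0$. The tangential step $d^t$ is an approximate solution of

$$\min\ q_k(d^n+d^t)\quad\text{s.t.}\quad A_k^Td^t=0,\quad\|d^t\|\le\Delta s_k.\tag{3}$$

These are the subproblems of [6], with radii proportional to the residuals in the manner of Fan and Yuan [14]. We require that $d^t$ be feasible for (3) and that

$$q_k(d^n)-q_k(d)\ge\sigma\chi\min\Big\{\Delta s_k,\frac{\chi}{1+\|H_k\|}\Big\},\qquad\chi=\|W_k^T(g_k+H_kd^n)\|,\tag{4}$$

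for a fixed $\sigma\in(0,1/2]$. The Cauchy step satisfies (4) [15], and hence so does an exact solution.

## 3. The Nonmonotone Area Filter

A filter $\mathcal F_k$ is a finite set of pairs $(h_j,f_j)$. The traditional test [2, 3], with $0<\gamma<\beta<1$, accepts $x$ when

$$h(x)\le\beta h_j\quad\text{or}\quad f(x)\le f_j-\gamma h_j\qquad\text{for all }(h_j,f_j)\in\mathcal F_k.\tag{5}$$

We use areas instead. For $z=(h,f)$, define

$$Q(z)=(h,\infty)\times(f,\infty),\qquad Q^-(z)=[0,h]\times(-\infty,f].$$

The dominated region is $\mathcal D_k=\bigcup_{z\in\mathcal F_k}Q(z)$. Given a trial point $x$, let $z=(h(x),f(x))$, and let $z^\sharp$ be the coordinatewise maximum of $\mathcal F_k\cup\{z\}$ plus $(\kappa_F,\kappa_F)$, where $\kappa_F>0$. Following [5, 6], the contribution of $x$ is

$$\alpha(x,\mathcal F_k)=\begin{cases}\operatorname{area}\big((Q(z)\setminus\mathcal D_k)\cap Q^-(z^\sharp)\big),&z\notin\mathcal D_k,\\-\operatorname{area}\big(\mathcal D_k\cap Q^-(z)\big),&z\in\mathcal D_k.\end{cases}$$

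Every accepted pair $z_{k+1}=(h_{k+1},f_{k+1})$ updates the filter by the rule of [5, 6]. If $z_{k+1}\notin\mathcal D_k$, it is added. Otherwise the set $\mathcal P$ of entries with $h_j<h_{k+1}$ and $f_j<f_{k+1}$ is replaced by $(\min_{\mathcal P}h_j,f_{k+1})$ and $(h_{k+1},\min_{\mathcal P}f_j)$. In both cases

$$\mathcal D_{k+1}=\big(\mathcal D_k\cup Q(z_{k+1})\big)\setminus Q^-(z_{k+1}).\tag{6}$$

Fix $0<\mu<\lambda<1$ and write $\alpha_k=\alpha(x_{k+1},\mathcal F_k)$. We average past contributions with geometric weights, as Zhang and Hager [16] do for function values:

$$R_0=\kappa_F^2,\qquad R_{k+1}=\lambda R_k+(1-\lambda)\alpha_k.\tag{7}$$

A point $x$ is called *acceptable* at iteration $k$ if

$$\max\{\alpha(x,\mathcal F_k),R_k\}\ge\gamma_{\mathcal F}h(x)^p\quad\text{and}\quad\lambda R_k+(1-\lambda)\alpha(x,\mathcal F_k)\ge\mu R_k.\tag{8}$$

For $p=2$, the first inequality is criterion (24) of [6] with these weights. The second is a safeguard, which still admits dominated points.

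To see why a safeguard is needed, take $p=2$ and let the pairs alternate between $(h,0)$ and $(2h,1)$. The contributions are $-h,h,-h,\dots$, so $R_{2i+2}=\lambda^2R_{2i}+(1-\lambda)^2h$. For small $h>0$, the first inequality alone accepts this cycle forever.

## 4. The Nonmonotone Filter Trust Region Algorithm

For a step $d$ and a trial point $x^+$, put $\mathrm{pred}=-q_k(d)$ and $\mathrm{ared}=f_k-f(x^+)$.

**Algorithm A**

*Step 0.* Choose $x_0$, the constants of Sections 2 and 3, $0<\Delta_{\min}\le\Delta_{\max}$, $0<\gamma_0\le\gamma_1<1$, $\eta,\gamma_{\mathcal F}\in(0,1)$, and $\kappa_\theta>0$. Set $\mathcal F_0=\{(h_0,f_0)\}$ and $k=0$.

*Step 1.* If $s_k=0$, stop. Otherwise choose $H_k$ and $\Delta\in[\Delta_{\min},\Delta_{\max}]$.

*Step 2.* Compute $d$ by (2)–(4) and set $x^+=x_k+d$.

*Step 3.* If $x^+$ is not acceptable and $\Delta>\Delta_{\min}$, go to Step 6. If it is not acceptable and $\Delta\le\Delta_{\min}$, replace it by the output of Algorithm B.

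*Step 4.* If $\mathrm{pred}\ge\kappa_\theta\theta_k$ and $\mathrm{ared}<\eta\,\mathrm{pred}$, go to Step 6.

*Step 5.* Set $x_{k+1}=x^+$, update the filter and $R_k$, increase $k$ by one, and go to Step 1.

*Step 6.* Replace $\Delta$ by a number in $[\gamma_0\Delta,\gamma_1\Delta]$ and go to Step 2.

**Algorithm B** (restoration)

*Step 0.* Set $y=x_k+d$.

*Step 1.* If $y$ is acceptable, return it.

*Step 2.* Let $d^r=-A(y)(A(y)^TA(y))^{-1}c(y)$. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\theta(y+td^r)\le(1-t/2)\theta(y)$. Replace $y$ by $y+td^r$ and go to Step 1.

Besides the exponents and the averaging rule (7)–(8), there are three changes from [6]:

- The radii are scaled, and $\Delta$ is reset at each iteration as in [2].
- The ratio test is subject to a switching condition as in [3], since $\mathrm{pred}$ may vanish or be negative.
- Restoration uses damped Gauss–Newton steps and is called when the filter rejects a step with $\Delta\le\Delta_{\min}$.

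## 5. The Convergence Properties

The following conditions hold throughout this section.

**Assumptions**

(A1) The functions $f$ and $c$ are twice continuously differentiable.

(A2) All points at which Algorithms A and B evaluate $c$ lie in a compact convex set $\Omega$.

(A3) $A(x)$ has full column rank on $\Omega$.

(A4) The matrices $H_k$ are uniformly bounded.

A finite run ends at a KKT point, so we suppose that Step 1 never stops the algorithm. The letters $C$ and $a$ denote positive constants depending only on $f$, $c$, $\Omega$, the bound in (A4), and the parameters. Those without a subscript may change from line to line. Put $r=p\nu$, and note that $\theta\le s^2\le Cs$ on $\Omega$.

Define the rectangle

$$\Pi=[0,\max_\Omega h+\kappa_F]\times[\min_\Omega f,\max_\Omega f+\kappa_F].$$

Let $L$ be the length of its longer side, and let $S_k=\operatorname{area}(\mathcal D_k\cap\Pi)$. Each coordinate of a filter entry is a value taken at some iterate. Hence (6) and the definition of $\alpha$ give

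$$\alpha_k\le S_{k+1}-S_k,\qquad\alpha(x,\mathcal F_k)\ge-Lh(x)\quad(x\in\Omega).\tag{9}$$

**Lemma 1.** *At iteration $k$, Algorithm B stops after at most $C\log(k+2)$ evaluations of $c$. Its output is within $C\theta(x_k+d)$ of $x_k+d$.*

*Proof.* By (8), $R_k\ge\mu^kR_0>0$. By (9) and $p\ge1$, every $y\in\Omega$ with $h(y)\le a\mu^k$ is therefore acceptable.

In Algorithm B we have $\|d^r\|\le C\theta(y)$, and Taylor's theorem gives

$$\theta(y+td^r)\le(1-t)\theta(y)+C_Bt^2\theta(y)^2.$$

So $t$ is bounded away from zero and $\theta(y)$ decreases geometrically. Summing the step lengths gives the distance bound.

After a bounded number of steps, $C_B\theta(y)\le1/2$. From then on $t=1$, and each new value of $C_B\theta(y)$ is at most the square of the previous one. The level $h(y)\le a\mu^k$ is thus reached in $O(\log(k+2))$ steps. ∎

**Lemma 2.** *Every trial point $x^+$, before or after restoration, satisfies*

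$$|\mathrm{pred}|\le C\Delta s_k^2,\qquad|\mathrm{ared}-\mathrm{pred}|\le C_1(\theta_k+\Delta^2s_k^2),\qquad\|x^+-x_k\|\le Cs_k.\tag{10}$$

*Proof.* By (2) and (3), $\|d\|\le C\Delta s_k$ and

$$|g_k^Td|\le C\Delta\theta_k+\|\widehat g_k\|\Delta s_k\le C\Delta s_k^2.$$

Since $\Delta\le\Delta_{\max}$, the first bound follows. Next,

$$\theta(x_k+d)\le\|c_k+A_k^Td^n\|+C\|d\|^2\le C(\theta_k+\Delta^2s_k^2).$$

By Lemma 1, $\|x^+-x_k-d\|$ has a bound of the same form. Together with $|f(x_k+d)-f_k-q_k(d)|\le C\|d\|^2$, this gives the other two bounds. ∎

**Lemma 3.** *Each iteration ends after at most $C$ trial steps, and*

$$f_{k+1}\le f_k-a_0s_k^2+C_0\theta_k.\tag{11}$$

*Proof.* Let $\epsilon>0$ be a small constant, fixed below.

Suppose first that $\theta_k\le\epsilon s_k^2$. For small $\epsilon$, the quantity in (4) satisfies $\chi\ge\|\widehat g_k\|-C\theta_k\ge s_k/2$. Also $|q_k(d^n)|\le C\theta_k$. After enlarging $C_1$, we obtain from (4)

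$$\mathrm{pred}\ge a_1\Delta s_k^2-C_1\theta_k,\tag{12}$$

with $a_1$ and $C_1$ independent of $\epsilon$. Let $\bar\Delta=\min\{\Delta_{\min},(1-\eta)a_1/(2C_1)\}$, and decrease $\epsilon$ so that

$$(2C_1+\kappa_\theta)\epsilon\le\tfrac12(1-\eta)a_1\gamma_0\bar\Delta.$$

For $\Delta\in[\gamma_0\bar\Delta,\bar\Delta]$, (10) and (12) yield

$$\mathrm{ared}-\eta\,\mathrm{pred}\ge\big((1-\eta)a_1\Delta-C_1\Delta^2-2C_1\epsilon\big)s_k^2\ge0.$$

Such a trial is rejected neither in Step 3 nor in Step 4. Step 6 cannot jump over this interval, so the iteration ends with $\Delta\ge\gamma_0\bar\Delta$. For the accepted step, (12) gives

$$\mathrm{pred}\ge\kappa_\theta\theta_k+\tfrac12a_1\gamma_0\bar\Delta s_k^2.$$

The ratio test was therefore applied and passed, and (11) holds with $a_0=\eta a_1\gamma_0\bar\Delta/2$.

Now suppose that $\theta_k>\epsilon s_k^2$. By (10), $\mathrm{pred}<\kappa_\theta\theta_k$ once $\Delta$ is below a fixed positive constant. A trial is then accepted as soon as $\Delta\le\Delta_{\min}$ as well. Moreover,

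$$f_{k+1}-f_k\le Cs_k^2\le-a_0s_k^2+(C+a_0)\theta_k/\epsilon.$$

In both cases the final $\Delta$ is bounded away from zero, which bounds the number of trials. ∎

**Lemma 4.** *Let $T_k=\sum_{j\ge k}R_j$. Then $h_k^p\le CR_k$ and*

$$T_k\le\frac{R_k}{1-\lambda}+\sup_{l>k}(S_l-S_k).\tag{13}$$

*In particular, $T_0\le C$.*

*Proof.* We have both $R_{k+1}\ge\mu R_k$ and $R_{k+1}\ge(1-\lambda)\alpha_k$. Thus (8) gives

$$R_{k+1}\ge\min\{\mu,1-\lambda\}\gamma_{\mathcal F}h_{k+1}^p.$$

The bound for $k=0$ holds because $h$ is bounded on $\Omega$. By (7) and (9),

$$R_j=\alpha_j+\frac{R_j-R_{j+1}}{1-\lambda}\le S_{j+1}-S_j+\frac{R_j-R_{j+1}}{1-\lambda}.$$

Summing over $k\le j<l$ and using $R_l>0$ proves (13). Finally, $0\le S_l\le L^2$. ∎

**Theorem 5.** *Suppose that (A1)–(A4) hold. Then $h_k\to0$ and $\liminf_ks_k=0$. If $p\nu\le1$, then $f_k$ converges to a limit $f^*$ and*

$$\sum_{k=0}^\infty\big(\|c_k\|+\|\widehat g_k\|^2\big)\le C.\tag{14}$$

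*In this case every accumulation point is a KKT point, and at most $C\varepsilon^{-2}$ iterates have $s_k>\varepsilon$.*

*Proof.* Lemma 4 gives $\theta_k^r\le CR_k\to0$. Summing (11) gives $\sum_{j<k}s_j^2=o(k)$, which proves the first assertion.

If $r\le1$, then $\theta_k\le C\theta_k^r\le CR_k$, so $\sum_k\theta_k\le C$. Summing (11) now gives (14). The sequence $f_k+C_0\sum_{j\ge k}\theta_j$ is nonincreasing and bounded, so $f_k$ converges. ∎

For $p\nu\le1$, Lemmas 1 and 3 show that a point with $s_k\le\varepsilon$ is found with $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations, restoration included. The iteration bound $O(\varepsilon^{-2})$ is already known for merit function SQP [17]. Our use of (14) is to prepare the next lemma. Write $\tilde f_k=f_k-f^*$ and $t^+=\max\{t,0\}$ for real $t$.

**Lemma 6.** *If $p\nu\le1$, then for all sufficiently large $k$,*

$$T_k\le C_2\big(R_k^{1/p}+\tilde f_k^{\,+}\big).\tag{15}$$

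*Proof.* Let $m_k=\inf_{j\ge k}f_j$. By (11), $f^*\le f_j+C_0\sum_{i\ge j}\theta_i$ for every $j$. Since $\theta_i\le CR_i$, it follows that

$$f_k-m_k\le\tilde f_k+C_3T_k.\tag{16}$$

Put $\delta=1/(2C_3)$, and choose $k_1$ such that $h_j\le\delta$ for all $j\ge k_1$.

Let $l>k\ge k_1$. By (6), every point of $(\mathcal D_l\setminus\mathcal D_k)\cap\Pi$ has $f>m_k$. We split this set into three parts.

- The part with $h\le h_k$ has area at most $Lh_k$.
- In the part with $h_k<h\le\delta$ we have $f\le f_k$, because $Q(z_k)\subset\mathcal D_k$. Its area is at most $\delta(f_k-m_k)$.
- After iteration $k_1$, update (6) erases nothing with $h>\delta$. Hence $\mathcal D_k$ contains $(\delta,\infty)\times(\ell_k,\infty)$, where $\ell_k=\min_{k_1\le j\le k}f_j$. The part with $h>\delta$ therefore has area at most $L(\ell_k-m_k)^+$.

We claim that $(\ell_k-m_k)^+\le\tilde f_k^{\,+}$ for large $k$. If $f_j\ge f^*$ for all $j\ge k_1$, this follows from $m_k\ge f^*$ and $\ell_k\le f_k$. Otherwise $\inf_{j\ge k_1}f_j<f^*$. This infimum is attained because $f_j\to f^*$, and from that index on $\ell_k\le m_k$.

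Combining these bounds with (13) and (16), we get

$$T_k\le\frac{R_k}{1-\lambda}+Lh_k+(L+\delta)\tilde f_k^{\,+}+\frac12T_k.$$

By Lemma 4, $T_k$ is finite and both $R_k$ and $h_k$ are at most $CR_k^{1/p}$. This proves (15). ∎

**Definition 7.** Problem (P) has the *KL property* at a feasible point $x^*$ if there are $t_0>0$ and a continuous concave function $\varphi$ on $[0,t_0)$ with the following properties. We have $\varphi(0)=0$, the derivative $\varphi'$ is continuous and positive on $(0,t_0)$, and

$$\varphi'\big(f(y)-f(x^*)\big)\,\|\widehat g(y)\|\ge1\tag{17}$$

for all feasible $y$ near $x^*$ with $0<f(y)-f(x^*)<t_0$. The property holds with *exponent* $\omega\in[1/2,1)$ if $\varphi$ can be taken to be a multiple of $t^{1-\omega}$.

Suppose that $A(x^*)$ has full rank. If $f$ and $c$ are definable in one o-minimal structure on the real field, the KL property holds. Indeed, every proper lower semicontinuous definable function is a KL function [9, 18, 19], and we apply this to $f$ plus the indicator of the feasible set. This includes smooth functions built from semialgebraic functions, $\exp$, and $\log$ [20]. If $f$ and $c$ are real analytic, the property holds with some exponent, by Łojasiewicz's gradient inequality (see [7]) in a chart of the feasible set.

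**Theorem 8.** *Suppose that (A1)–(A4) and (1) hold, and that (P) has the KL property at some accumulation point $x^*$ of $\{x_k\}$. Then*

$$\sum_ks_k<\infty,\qquad\sum_k\|x_{k+1}-x_k\|<\infty,$$

*and the whole sequence converges to the KKT point $x^*$.*

*If the KL property holds with exponent $\omega$, put*

$$\omega_0=\frac{1+p\nu(p-1)}2,\qquad\bar\omega=\max\{\omega,\omega_0\}.$$

*Then the convergence is R-linear when $\bar\omega=1/2$. Otherwise $\|x_k-x^*\|=O\big(k^{-(1-\bar\omega)/(2\bar\omega-1)}\big)$.*

*Proof.* Constants in this proof may also depend on $x^*$ and $\varphi$. By Theorem 5, $x^*$ is a KKT point and $f(x^*)=f^*$. Condition (1) gives $r\le1$ and $1/2\le\omega_0<1$.

We add a tail of error terms to the objective, a device also used in [21]. Let $U_k=T_k^{1/r}$. Since $T_{k+1}\le T_k$ and $R_k\le T_k$, Lemma 4 gives

$$U_k-U_{k+1}\ge T_k^{1/r-1}R_k\ge R_k^{1/r}\ge a\theta_k.$$

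By (11), there is therefore a constant $C_4$ such that $V_k=\tilde f_k+C_4U_k$ satisfies

$$\delta_k:=V_k-V_{k+1}\ge a_0s_k^2+T_k^{1/r-1}R_k>0.\tag{18}$$

As $V_k\to0$, we have $V_k>0$.

By (A3) and the implicit function theorem, there is a ball $\mathcal N$ centred at $x^*$ in which every $x$ is within $C\theta(x)$ of a feasible point $y$. Shrinking $\mathcal N$, we may assume that $y$ lies in the neighbourhood of Definition 7. The functions $f$ and $\|\widehat g\|$ are Lipschitz near $x^*$, so

$$|f(y)-f(x)|\le C_5\theta(x),\qquad\|\widehat g(y)\|\le Cs(x).\tag{19}$$

Let $x_k\in\mathcal N$, with $k$ so large that (15) holds, $T_k\le1$, $V_k\le1$, and $2|\tilde f_k|<t_0$. There are three cases.

*Case 1: $\tilde f_k\le U_k/(2C_2)$.* Then $V_k\le CU_k$. Since $U_k\le T_k$, (15) gives $T_k\le2C_2R_k^{1/p}$. By (18),

$$\delta_k\ge aT_k^{1/r-1+p}=aU_k^{2\omega_0}\ge aV_k^{2\omega_0}.$$

*Case 2: $U_k/(2C_2)<\tilde f_k\le2C_5\theta_k$.* Then $V_k\le C\theta_k\le C\delta_k$, so again $\delta_k\ge aV_k^{2\omega_0}$.

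*Case 3: $\tilde f_k>\max\{U_k/(2C_2),2C_5\theta_k\}$.* Let $y$ be the feasible point associated with $x_k$. By (19),

$$a_2V_k\le\tfrac12\tilde f_k\le f(y)-f^*<t_0$$

for a constant $a_2>0$. Since $\varphi'$ is nonincreasing, (17)–(19) give $1\le C\varphi'(a_2V_k)\sqrt{\delta_k}$.

Define $\psi(t)=C_6\big(\varphi(a_2t)+t^{1-\omega_0}\big)$ for small $t\ge0$. For $C_6$ large enough, all three cases give

$$\psi'(V_k)\sqrt{\delta_k}\ge1.\tag{20}$$

The rest follows the pattern of [7–9]. By (10), (18), (20), and the concavity of $\psi$, every sufficiently large $k$ with $x_k\in\mathcal N$ satisfies

$$s_k+\|x_{k+1}-x_k\|\le C_7\sqrt{\delta_k}\le C_7\psi'(V_k)\delta_k\le C_7\big(\psi(V_k)-\psi(V_{k+1})\big).\tag{21}$$

Choose a large $k_2$ for which $\|x_{k_2}-x^*\|+C_7\psi(V_{k_2})$ is less than the radius of $\mathcal N$. By induction, (21) keeps all later iterates in $\mathcal N$. Summing (21) shows that both series converge. Hence $x_k\to x^*$, and $\|x_k-x^*\|\le C_7\psi(V_k)$ for $k\ge k_2$.

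With exponent $\omega$, this bound and (20) become

$$\|x_k-x^*\|\le CV_k^{1-\bar\omega},\qquad V_k-V_{k+1}\ge aV_k^{2\bar\omega}.$$

If $\bar\omega=1/2$, then $V_k$ decreases geometrically. If $\bar\omega>1/2$, convexity gives

$$V_{k+1}^{1-2\bar\omega}-V_k^{1-2\bar\omega}\ge(2\bar\omega-1)V_k^{-2\bar\omega}\delta_k\ge a,$$

so $V_k=O(k^{-1/(2\bar\omega-1)})$. The stated rates follow. ∎

For $p=1$ we have $\bar\omega=\omega$, and the rates are those of unconstrained descent methods [8]. They cannot be improved in general. Consider $\min w^{2N}$ subject to $v=0$, with $N\ge2$, $H_k=I$, a fixed $\Delta$, and a small feasible starting point $w_0>0$. Algorithm A is then the gradient method with a constant step, so $w_k$ is of exact order $k^{-1/(2N-2)}$. This is the stated rate for $\omega=1-1/(2N)$.

The quadratic margin $p=2$ of [5, 6] is covered by Theorem 8 when $\nu<1/2$.

## 6. Some Examples

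All parameters of Algorithm A are arbitrary but fixed in this section. Put $\tau=\min\{\Delta_{\min},1/(1+\xi)\}$. Both examples rest on the following construction.

**Lemma 9.** *Let $F$ be twice continuously differentiable, let $\{u_k\}$ be bounded, and let $\vartheta_k\ge0$. Suppose that $G_k=\nabla F(u_k)$ satisfies $G_k\ne0$, $G_k\to0$, and $\sum_k\|G_k\|=\infty$. Put $\pi_k=-G_k^T(u_{k+1}-u_k)$, and suppose that for some $K\ge1$ and all large $k$,*

$$\|u_{k+1}-u_k\|\le K\|G_k\|,\qquad\pi_k\ge\|G_k\|^2/K,\qquad\vartheta_k+\vartheta_{k+1}\le K^2\|G_k\|^2.\tag{22}$$

*Let $\Lambda=4K/\Delta_{\min}$, $B>0$, and $\rho\ge0$. Consider (P) with $x=(u,y,b_1,b_2,v)$ and*

$$c(x)=v+B(b_1^2-b_2^2),\qquad f(x)=\Lambda F(u)-\rho c(x).$$

*For every sufficiently large $k_0$, there is a bounded divergent sequence $\{x_k\}_{k\ge k_0}$ with first components $u_k$ and $c(x_k)=B\vartheta_k$. There are also bounded, uniformly positive definite matrices $H_k$ for which $x_{k+1}-x_k$ is the exact composite step with $\Delta=\Delta_{\min}$, and*

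$$\mathrm{pred}\le\tfrac12\Lambda\pi_k-\rho\tau\theta_k.\tag{23}$$

*Proof.* Start from $y=b_1=b_2=0$ and $v=B\vartheta_{k_0}$. Since $\|A_k\|\ge1$, the solution of (2) is

$$d^n=-\tau_k\theta_k\frac{A_k}{\|A_k\|^2},\qquad\tau_k=\min\Big\{\Delta_{\min}\|A_k\|,\frac{\|A_k\|^2}{\xi+\|A_k\|^2}\Big\}\in[\tau,1].$$

Any step $d$ with $A_k^Td=A_k^Td^n$ satisfies

$$c(x_k+d)=(1-\tau_k)\theta_k+B(d_{b_1}^2-d_{b_2}^2).$$

We can make this equal to $B\vartheta_{k+1}$ by moving one of $b_1,b_2$ a distance at most $K\|G_k\|$. Move it in the direction of zero, or in either direction if it is zero. Then $|b_i|\le K\sup_{j\ge k_0}\|G_j\|$ throughout, so $\|A_k\|\le2$ if $k_0$ is large.

Set $d_u=u_{k+1}-u_k$ and $d_y=\pm\|G_k\|$. Choose the signs so that $y$ increases until $y\ge1$, then decreases until $y\le-1$, and so on. Determine $d_v$ from $A_k^Td=A_k^Td^n$. The resulting sequence is bounded, and it diverges because $\sum_k\|G_k\|=\infty$.

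The vector $d^t=d-d^n$ is tangential. As $\|d^n\|\le\theta_k=O(\|G_k\|^2)$, its components other than $v$ have joint norm at most $2K\|G_k\|$ for large $k$. Therefore

$$\|d^t\|\le2K\|A_k\|\|G_k\|\le\Delta_{\min}\Lambda\|G_k\|\le\Delta_{\min}s_k,$$

where we used that the projection of $g_k$ on the tangent space is $\bar g=(\Lambda G_k,0,0,0,0)$. Take the BFGS matrix

$$H_k=I-\frac{d^t(d^t)^T}{\|d^t\|^2}+\frac{\bar g\bar g^T}{\Lambda\pi_k}.$$

It is positive semidefinite, its trace is at most $n+\Lambda K$, and its determinant is $\Lambda\pi_k/\|d^t\|^2\ge\Lambda/(16K^3)$. So these matrices are bounded and uniformly positive definite.

We have $H_kd^n=d^n$ and $H_kd^t=-\bar g$. Hence $g_k+H_kd=-\rho A_k+d^n$ is normal, and $d^t$ solves (3). Finally,

$$\mathrm{pred}=\tfrac12\Lambda\pi_k-\rho\tau_k\theta_k-\tfrac12\|d^n\|^2,$$

which gives (23). ∎

If all these steps are accepted, the run started at $x_{k_0}$ satisfies (A1)–(A4), because $\partial c/\partial v=1$.

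**Theorem 10.** *Let $1\le p\le2$ and $\nu>0$, and suppose that (1) fails. Then there are a polynomial problem and a run of Algorithm A satisfying (A1)–(A4) whose iterates do not converge. In this run the subproblems are solved exactly, the $H_k$ are uniformly positive definite, and every first trial point is accepted without restoration. For $p=2$ the problem can be taken quadratic.*

*Proof.* Either $p=2$ and $\nu\ge1/2$, or $p<2$ and $r>1$. Let $\zeta_k=(-1)^k\epsilon/k$ and $\vartheta_k=\zeta_k^2$, with $\epsilon>0$ fixed below.

If $p=2$, take $F(\zeta)=\zeta^2$ and $u_k=\zeta_k$. If $p<2$, choose an integer $N$ with $r(1-1/(2N))>1$, and take

$$F(\zeta,w)=\zeta^2+w^{2N},\qquad u_k=(\zeta_k,k^{-r/(2N)}).$$

The $w$-components of $G_k$ and of $u_{k+1}-u_k$ are then $o(1/k)$.

In both cases $\|G_k\|$ and $\|u_{k+1}-u_k\|$ equal $(2+o(1))|\zeta_k|$, and $\pi_k=(4+o(1))\zeta_k^2$. So Lemma 9 applies with $K=2$. Choose

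$$\rho=0,\qquad B=3\Lambda/\kappa_\theta,\qquad\epsilon=\kappa_F/(\gamma_{\mathcal F}\sqrt B).$$

By (23), $\mathrm{pred}<\kappa_\theta\theta_k$ for large $k$, so Step 4 rejects nothing.

Both $h_k=(B\epsilon^2)^\nu k^{-2\nu}$ and $f_k$ decrease strictly. Thus $\mathcal D_k=Q(z_k)$ and

$$\alpha_k\ge\kappa_F\max\{h_k-h_{k+1},f_k-f_{k+1}\}>0.$$

The second inequality in (8) follows. For the first, it suffices to show that $\alpha_k\ge\gamma_{\mathcal F}h_{k+1}^p$ for large $k$.

If $p=2$, we have $h_k-h_{k+1}\ge2\nu h_{k+1}/(k+1)$, so we need $\gamma_{\mathcal F}(k+1)h_{k+1}\le2\nu\kappa_F$. This is an equality for $\nu=1/2$, and its left side tends to zero for $\nu>1/2$.

If $p<2$, we have $f_k-f_{k+1}\ge\Lambda r(k+1)^{-r-1}$, whereas $h_{k+1}^p=O(k^{-2r})$ and $2r>r+1$.

Hence all steps are accepted when $k_0$ is large. ∎

Theorems 8 and 10 show that, for $1\le p\le2$ and under (A1)–(A4), condition (1) is necessary and sufficient for every run to converge on every definable problem.

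We finally compare with the traditional filter. Let Algorithm A′ be Algorithm A with (8) replaced by (5). Its filter may be any set of pairs of current or earlier *infeasible* iterates. The exclusion of feasible iterates is standard [2, 3].

**Theorem 11.** *Let $\nu\ge1$ and $0<\gamma<\beta<1$. There are a $C^\infty$ problem, definable in the real exponential field, and a run of Algorithm A′ satisfying (A1)–(A4) whose iterates do not converge. In this run the subproblems are solved exactly, the $H_k$ are uniformly positive definite, and every first trial point is accepted without restoration.*

*Proof.* Let $E(w)=\exp(-\exp(1/w))$ for $w>0$ and $E(w)=0$ otherwise. This function is $C^\infty$ and definable. Put

$$F(w,z,\zeta)=\tfrac13z^3-E(w)^2z+\zeta^2,\qquad\Gamma=2E^2E'.$$

For small $w>0$ we have $E^3\le\Gamma\le E^2$, and $E',\Gamma'\to0$ as $w\to0$. On the two branches $z=\pm E(w)$,

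$$F=\mp\tfrac23E^3+\zeta^2,\qquad\nabla F=(\mp\Gamma,0,2\zeta).\tag{24}$$

Descent thus increases $w$ on the plus branch and decreases it on the minus branch.

*The sequence.* Starting from a large $i$, let $w$ visit the turning points

$$\frac1{4i},\ \frac1{8i+2},\ \frac1{4(i+1)},\ \frac1{8(i+1)+2},\ \dots,$$

which we call upper and lower in alternation. Set $\vartheta_k=\zeta_k^2$ throughout.

Between turning points, $u_k$ *glides* with $\zeta=0$ along the branch on which the motion is a descent. The steps in $w$ have length $\Gamma(w)$ until the remaining distance is at most $3\Gamma(w)$, and one last step covers that distance. Over one step $\Gamma$ changes by a factor $1+o(1)$. Hence every such step has $|w_{k+1}-w_k|\in[\Gamma(w_k),3\Gamma(w_k)]$.

The step arriving at a turning point $w$ also sets $\zeta=2^{-J}E(w)$, where the integer $J\ge0$ is chosen so that $\Gamma(w)/2<\zeta\le\Gamma(w)$. A *burst* follows. First $\zeta$ is multiplied by $-2$ in each of $J$ steps, with $w$ and $z$ fixed. Then one step sets $\zeta=0$ and reverses the sign of $z$, and the next glide begins.

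On a glide step, $\|G_k\|=\Gamma(w_k)$, $\pi_k\ge\|G_k\|^2$, $\|u_{k+1}-u_k\|\le4\|G_k\|$, and $\vartheta_k+\vartheta_{k+1}\le4\|G_k\|^2$. On a burst step,

$$4\zeta_k^2\le\|G_k\|^2\le8\zeta_k^2,\qquad\|u_{k+1}-u_k\|\le3|\zeta_k|,\qquad2\zeta_k^2\le\pi_k\le6\zeta_k^2,$$

and $\vartheta_k+\vartheta_{k+1}\le5\zeta_k^2$. Thus (22) holds with $K=4$, and $G_k\to0$. The total variation of $w$ is infinite by comparison with the harmonic series, so $\sum_k\|G_k\|=\infty$.

Apply Lemma 9 with $B=1$ and $\rho=(4\Lambda+1)/\tau$. Along the resulting sequence, $\theta_k=\zeta_k^2$ and

$$f_k=\mp\tfrac23\Lambda E(w_k)^3-(\rho-\Lambda)\theta_k,\qquad\rho-\Lambda\ge1.\tag{25}$$

*The ratio test.* On a glide step, (23) and (25) give $\mathrm{ared}\ge(1+o(1))\Lambda\pi_k\ge\mathrm{pred}$. On a burst step, (23) gives $\mathrm{pred}<0$. So Step 4 rejects nothing.

*The filter test.* Feasible trial points satisfy (5) trivially. Infeasible trial points and filter entries all belong to bursts. Within one burst, a later infeasible point has $f\le f_j-3\theta_j\le f_j-\gamma h_j$, by (25) and $h_j\le\theta_j$.

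It remains to compare different bursts. The infeasible points of a burst at $w$ satisfy

$$\tfrac14E(w)^6\le\theta\le E(w)^2,\qquad|f|\le CE(w)^2,$$

with $C$ independent of $w$. The reciprocals of the turning points are distinct even integers. Hence any two turning points $w'<w$ satisfy $E(w')\le E(w)^7$.

If the trial point belongs to $w'$ and the entry to $w$, then $\theta\le E(w)^{14}\le\beta^{1/\nu}\theta_j$ when the starting index is large. So $h\le\beta h_j$.

If the trial point belongs to $w$ and the entry to $w'$, then $w$ is an upper turning point, because each lower one lies below all earlier turning points. The burst at $w$ is therefore on the plus branch. When the starting index is large,

$$f\le-\tfrac23\Lambda E(w)^3\le-(C+1)E(w)^{14}\le f_j-\gamma h_j.$$

Thus (5) always holds, and the divergent sequence of Lemma 9 is a run of Algorithm A′. ∎

On this same problem, Theorem 8 shows that every run of Algorithm A with $p=\nu=1$ that satisfies (A2) and (A4) converges.
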